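\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[square]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\alg}{\textsc{GFBE}}
\newcommand{\bag}{\textnormal{\textsc{Bag}}}

\title{Horizon-Free Policy Search for Optimal Stopping Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy search for optimal stopping uses recorded trajectories of an unknown process to compete with the best policy in a given class. For a class of VC-dimension $d$ and horizon $H$, Goel, Dann and Brunskill showed that $O((d\log H+\log(1/\delta))/\epsilon^2)$ trajectories suffice. We replace $d\log H$ by the VC-dimension $D$ of the sets of histories on which a policy has already halted, and prove that $\Theta((D+\log(1/\delta))/\epsilon^2)$ is the minimax sample complexity of every policy class. We always have $D=O(d\log H)$, and for threshold policies $D$ is at most the number of thresholds, whatever the horizon. No assumption is made on the dynamics, and the class need not contain an optimal policy. Our method, \alg, runs ordinary policy search on random subsamples and halts when the resulting vote, plus a small multiple of the current return, reaches a threshold. Leaving the class is necessary: even when $D=d$, methods that select a policy from the class can require a factor $\log H$ more data.
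\end{abstract}

\section{Introduction}
An agent that must decide when to sell an asset, buy a ticket or replace a machine faces an optimal stopping problem. If the dynamics are unknown, a common approach is to fix a class of stopping policies and use data to compete with the best of them. How much data does this take? In particular, should an agent that checks the price every second need more episodes than one that checks it once a day?

The closest earlier work is that of \citet{goel}, who specialized the trajectory trees of \citet{kearns} to stopping problems. Their method, GFSE, records trajectories up to the horizon $H$, replays policies on them, and executes the empirical winner. Their main theorem says that, for a class of VC-dimension $d$ and returns bounded by $\Vm$,
\begin{equation}\label{eq:old}
n=O\left(\left(\frac{\Vm}{\epsilon}\right)^2\left(d\log H+\log\frac1\delta\right)\right)
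\end{equation}
trajectories estimate all policy values to within $\epsilon$, and hence identify a near-optimal member of the class. We know of no better guarantee at this level of generality. Later results use additional structure. For example, \citet{guan} give Rademacher bounds for randomized linear policies. \citet{jin} obtain horizon-free bounds when the rewards are independent across time, and for correlated rewards when the policy thresholds the reward itself and changes its threshold only at prescribed times.

A similar logarithm arose in learning autoregressive generators \citep{joshi} and has recently been removed \citep{hanneke,li,altabaa}, in the last of these papers by bagging. Those results concern exact imitation of an expert who belongs to the class. In policy search there is no expert, and the return may rise and fall arbitrarily along a trajectory.

In this paper we determine the sample complexity of policy search for every class of deterministic stopping policies. Let $D$ be the VC-dimension of the events ``the policy has halted by now''. We show that
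\begin{equation}\label{eq:new}
n=\Theta\left(\left(\frac{\Vm}{\epsilon}\right)^2\left(D+\log\frac1\delta\right)\right)
\end{equation}
trajectories are sufficient (Theorem~\ref{thm:main}) and, in the worst case over returns and dynamics, necessary (Theorem~\ref{thm:lower}). Up to constants, \eqref{eq:new} never exceeds \eqref{eq:old}, and it is free of the horizon for threshold policies on arbitrary features. A finer analysis of GFSE could not give this result. There are classes with $D=d$ on which every method that outputs a member of the class, and every method that estimates all policy values, needs order $d\log H/\epsilon^2$ trajectories (Theorem~\ref{thm:proper}). For estimation, we show that the horizon can be replaced by the total variation of the return (Theorem~\ref{thm:eval}).

The observation behind our method is that policy search overfits the halting time only if returns oscillate rapidly, and an agent who sees the current return can profit from rapid oscillation by waiting for a peak. We give a rule that recovers from the oscillation what the search loses to it.

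\section{Problem Formulation}
We use the model of \citet{goel}. A \emph{full trajectory} $x=(o_1,\dots,o_H)$, with $H\ge2$, is drawn from an arbitrary unknown distribution $\mathrm P$. The observation space has at least two elements. A \emph{history} is a prefix $x_{1:t}$ with $t\in[H]=\{1,\dots,H\}$. Halting at a history $h$ yields the total return $r(h)\in[-\Vm,\Vm]$, where $r$ is a known function.

A policy $\pi$ maps histories of length less than $H$ to $1$ (halt) or $0$ (continue). Its halting time $\tau_\pi(x)$ is the first $t$ with $\pi(x_{1:t})=1$, or $H$ if there is none. Write
\[
R_\pi(x)=r(x_{1:\tau_\pi(x)}),\qquad V_\pi=\E_{\mathrm P}R_\pi(x),\qquad \hat V_\pi=\frac1n\sum_{i=1}^nR_\pi(X_i),
\]
where $X_1,\dots,X_n$ are independent full trajectories. Given these trajectories and a class $\Pi$, the goal is to output a policy whose value is at least $\sup_{\pi\in\Pi}V_\pi-\epsilon$ with probability at least $1-\delta$. The output need not belong to $\Pi$.

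Let $d=\mathrm{VC}(\Pi)$. For $t<H$ define
\[
\bar\pi(x_{1:t})=\max_{s\le t}\pi(x_{1:s})=\mathbf 1\{\tau_\pi(x)\le t\},\qquad D=\mathrm{VC}(\{\bar\pi:\pi\in\Pi\}).
\]
We call $D$ the \emph{stopping dimension} of $\Pi$. Equivalently, it is the pseudo-dimension of the halting times $\tau_\pi$. It does not involve $r$. We assume $1\le D<\infty$; if $D=0$, all policies in $\Pi$ behave identically.

In the algorithm and in all lemmas and proofs, returns are rescaled affinely to $[0,1]$, which divides errors by $2\Vm$. Logarithms are natural unless a base is shown, and we make the usual measurability assumptions. For $f:[H]\to\mathbb R$, let $\TV(f)=\sum_{t<H}|f(t+1)-f(t)|$.

\section{Horizon-Free Policy Search}
Like GFSE, our method accesses $\Pi$ through a search method $\mathcal S$. Given a possibly empty list $\Gamma$ of full trajectories, $\mathcal S(\Gamma)$ is a policy in $\Pi$ maximizing $\sum_{x\in\Gamma}R_\pi(x)$. Ties may be broken in any way that ignores the order of the list.

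The new ingredient is a way of combining a committee of policies $\pi_1,\dots,\pi_m$. On a trajectory $x$, put
\[
r_t=r(x_{1:t}),\qquad F_t=\frac1m\,\bigl|\{j:\tau_{\pi_j}(x)\le t\}\bigr| .
\]
For $\beta,u\in(0,1]$, the \emph{committee rule} halts at the first $t$ such that
\begin{equation}\label{eq:rule}
F_t+\beta r_t\ \ge\ u .
\end{equation}
Both terms are known at time $t$, and $F_H=1$, so this is a valid policy.\footnote{It is enough that the returns of policies in $\Pi$ be bounded. Set the rescaled return to $0$ at any history that is not the halting point of a policy in $\Pi$. The rule never halts at such a history, since there $F_t+\beta r_t=F_{t-1}<u$, where $F_0=0$.} With $\beta=0$ and $u$ uniform, it would earn the average return of the committee. With $\beta>0$, it halts slightly ahead of the vote when the current return is high.

Algorithm~\ref{alg:main}, Gather Full, Bag and Execute (\alg), forms committees by bagging \citep{breiman}. The subroutine \bag\ already has the optimal error in expectation. The outer steps turn this into a high-probability guarantee for a single deterministic policy. Any integer upper bound on $D$ may be used in place of $D$, both in the algorithm and in its guarantee.

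\begin{algorithm}[t]
\DontPrintSemicolon
Input: search method $\mathcal S$, dimension $D$, confidence $\delta$, budget $n=3b$ with $b\ge16D$\;
Gather full trajectories $X_1,\dots,X_{3b}$\;
$\rho_N\leftarrow\bag(X_1,\dots,X_{N-1})$ for $N=b+1,\dots,2b$, each with fresh randomness\;
$\tilde V_N\leftarrow$ average return of $\rho_N$ on $X_{2b+1},\dots,X_{3b}$\;
Draw $J\in\{b+1,\dots,2b\}$ with $\Pr(J=N)\propto\exp(\eta\tilde V_N)$, where $\eta=\sqrt{8b\log(6/\delta)}$\;
Execute $\hat\rho=\rho_J$\;
\BlankLine
\textbf{Subroutine} $\bag(\Gamma)$, with all draws independent:\;
\Indp
$N\leftarrow|\Gamma|+1$,\quad $\gamma\leftarrow\sqrt{D/N}$,\quad $m\leftarrow\lceil N/D\rceil$,\quad $K\leftarrow\lceil\log_4(1/\gamma)\rceil$\;
$\pi_j\leftarrow\mathcal S(\Gamma_j)$ for $j\in[m]$, where $\Gamma_j$ keeps each entry of $\Gamma$ with probability $1/2$\;
Draw $k\in[K]$ with probabilities $w_k=2^k\gamma$ for $k<K$ and $w_K=1-(2^K-2)\gamma$\;
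Draw $u$ uniformly from $(0,1]$\;
Return the rule \eqref{eq:rule} for $\pi_1,\dots,\pi_m$, $\beta=4^{-k}$ and $u$\;
\caption{Gather Full, Bag and Execute (GFBE)}\label{alg:main}
\end{algorithm}

Whenever $N\ge16D$ we have $\gamma\le1/4$, and therefore
\begin{equation}\label{eq:params}
K\ge1,\qquad 1/\gamma\le4^K<4/\gamma,\qquad 2^K\gamma\le1 .
\end{equation}
In particular, the $w_k$ form a probability distribution. The algorithm calls $\mathcal S$ a total of $O(n^2/D)$ times.

\section{Theoretical Analysis}
We first compare $D$ with $d$. We then show that the committee rule is paid according to an upper envelope of the return whose variation does not depend on $H$, and that functions of bounded variation cannot be overfitted by much. Together these give a leave-one-out bound, from which the main theorem follows. The lower bounds come last.

Parts (a) and (d) of the first lemma are versions of known facts about multiple-instance learning \citep{sabato}, and the counting in (a) is also that of \citet{goel}.

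\begin{lemma}\label{lem:dim}
\begin{enumerate}
\item[(a)] Every class satisfies $D\le2d\log_2(3H)$.
\item[(b)] If each $\pi\in\Pi$ that says halt at a history also says halt at its extensions, then $D=d$.
\item[(c)] Fix real functions $\phi_1,\dots,\phi_k$ of the history. If each $\pi\in\Pi$ has the form ``halt when $\phi_j(h)\ge\theta_j$ for some $j$'', with $\theta\in[-\infty,\infty]^k$, then $D\le k$. The same holds with strict inequalities.
\item[(d)] For all $d\ge1$ and $H\ge2$, some class of VC-dimension at most $d$ has $D\ge d\log_2H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $D>d\ge1$. A set of $D$ shattered histories has at most $DH$ prefixes, and the labels under $\pi$ of these prefixes determine the labels under $\bar\pi$. Sauer's lemma gives $2^y\le eyH$ for $y=D/d$. Since $ey\le3\cdot2^{y/2}$, we get $2^{y/2}\le3H$.

(b) Here $\bar\pi=\pi$.

(c) Let $\phi_j^*(h)$ be the maximum of $\phi_j$ over the prefixes of $h$. Among any $k+1$ histories, choose for each $j$ one that maximizes $\phi_j^*$. If $\bar\pi$ vanishes on the at most $k$ chosen histories, it vanishes on all $k+1$.

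(d) Let $p=\lceil\log_2H\rceil$. Observations are pairs $(c,z)$ with $c\in[d]$ and $z\subseteq[p]$. The policy with parameters $\theta_1,\dots,\theta_d\subseteq[p]$ halts when the latest observation $(c,z)$ has $z=\theta_c$. Two histories ending with the same $c$ either always get the same label or never both get label $1$. So the VC-dimension is at most $d$. Let $h_{c,j}$ list the $2^{p-1}<H$ pairs $(c,z)$ with $j\in z$. Then $\bar\pi_\theta(h_{c,j})=\mathbf 1\{j\in\theta_c\}$, so these $dp$ histories are shattered.
\end{proof}

Now fix a trajectory $x$, a committee and $\beta\in(0,1]$. Define the \emph{envelope}
\[
g_\beta(t)=\max_{1\le s\le t}\left(r_s-\frac{F_t-F_s}{\beta}\right),\qquad t\in[H].
\]
It remembers past returns and forgets them at a rate set by the vote. The next lemma says that the committee rule earns nearly what the committee would earn if it were paid $g_\beta$ in place of $r$. The proof views randomized stopping as the gradual sale of one divisible unit, as in one-way trading \citep{elyaniv}.

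\begin{lemma}\label{lem:env}
\begin{enumerate}
\item[(a)] We have $r_t\le g_\beta(t)\le1$, and $g_\beta(t)$ is nondecreasing in $\beta$.
\item[(b)] Replacing one committee member changes each $g_\beta(t)$ by at most $1/(m\beta)$.
\item[(c)] $\TV(g_\beta)\le3/\beta$.
\item[(d)] If $\tau(u)$ is the halting time of the rule \eqref{eq:rule}, then
\[
\int_0^1r_{\tau(u)}\,du\ \ge\ \frac1m\sum_{j=1}^mg_\beta(\tau_{\pi_j}(x))-\frac\beta2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by taking $s=t$ and by noting that $F_t\ge F_s$. Part (b) holds because $F_t-F_s$ is the fraction of members that halt in $(s,t]$, which changes by at most $1/m$.

Write $g=g_\beta$, and let
\[
M_t=F_t+\beta g(t)=\max_{s\le t}(F_s+\beta r_s),\qquad M_0=F_0=g(0)=0 .
\]
The sequences $M$ and $F$ are nondecreasing, with values in $[0,2]$ and $[0,1]$ respectively. Since $g=(M-F)/\beta$, this proves (c).

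For (d), define $\tau(u)$ by \eqref{eq:rule} for every $u\in(0,M_H]$. Then $\tau(u)=t$ exactly when $M_{t-1}<u\le M_t$. If $M_t>M_{t-1}$, the maximum defining $M_t$ is attained at $s=t$, so $g(t)=r_t$. Hence
\begin{align*}
\int_0^{M_H}r_{\tau(u)}\,du
&=\sum_{t=1}^Hg(t)(M_t-M_{t-1})\\
&=\sum_{t=1}^Hg(t)(F_t-F_{t-1})+\beta\sum_{t=1}^Hg(t)\bigl(g(t)-g(t-1)\bigr)\\
&\ge\frac1m\sum_{j=1}^mg(\tau_{\pi_j}(x))+\frac\beta2g(H)^2,
\end{align*}
where we used $y(y-z)\ge(y^2-z^2)/2$ and telescoped. Removing the interval $(1,M_H]$ from the integral costs at most $M_H-1=\beta g(H)$. Finally, $g(H)^2/2-g(H)\ge-1/2$.
\end{proof}

The next lemma bounds an offset Rademacher average, a notion due to \citet{liang}. It uses the packing bound of \citet[Corollary~1]{haussler}: for any probability measure $\nu$ and $\alpha\in(0,1]$, a family of binary functions of VC-dimension at most $D$ whose members pairwise disagree with $\nu$-probability at least $\alpha$ has at most $e(D+1)(2e/\alpha)^D$ members. For $D\ge1$ this is at most $(30/\alpha)^D$.

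\begin{lemma}\label{lem:offset}
Fix trajectories $x_1,\dots,x_N$ and functions $f_1,\dots,f_N:[H]\to[0,1]$ with $\frac1N\sum_i\TV(f_i)\le L$, where $L\ge1$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. For every $\lambda\ge\sqrt{D/N}$,
\[
\E\max_{\pi\in\Pi}\sum_{i=1}^N(\sigma_i-\lambda)f_i(\tau_\pi(x_i))\ \le\ \frac{5D}{\lambda}\log\frac{30LN\lambda^2}{D}.
\]
\end{lemma}

\begin{proof}
Let $\ell\ge\log30$ denote the logarithm on the right. Let $A\subseteq[0,1]^N$ be the finite set of vectors $v_\pi=(f_i(\tau_\pi(x_i)))_i$. We have
\[
f_i(\tau_\pi(x_i))=f_i(H)-\sum_{t<H}\bigl(f_i(t+1)-f_i(t)\bigr)\,\bar\pi\bigl((x_i)_{1:t}\bigr).
\]
Put mass $|f_i(t+1)-f_i(t)|/(LN)$ on $(x_i)_{1:t}$ for each $i$ and $t<H$, and add mass anywhere to obtain a probability measure $\nu$. Then $\|v_\pi-v_{\pi'}\|_1\le LN\,\nu(\bar\pi\ne\bar\pi')$.

For $j\ge0$ let $\alpha_j=4^{-j}D/\lambda^2\le N$. A maximal $\alpha_j$-separated subset $A_j\subseteq A$ in the norm $\|\cdot\|_1$ is an $\alpha_j$-cover. By the packing bound, $\log|A_j|\le D(\ell+j\log4)$. Let $v^j$ be a point of $A_j$ nearest to $v\in A$. Since $v^j=v$ for large $j$,
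\[
\sum_i(\sigma_i-\lambda)v_i\ \le\ \sum_i(\sigma_i-\lambda)v_i^0+\lambda\alpha_0+\sum_{j\ge1}\langle\sigma,v^j-v^{j-1}\rangle .
\]
For $z\in[0,1]^N$ we have $\E\exp(2\lambda\sum_i(\sigma_i-\lambda)z_i)\le\exp(2\lambda^2\sum_i(z_i^2-z_i))\le1$. The expected maximum of the first term is therefore at most $\log|A_0|/(2\lambda)\le D\ell/(2\lambda)$. The second term is $D/\lambda$.

At level $j$ there are at most $|A_j||A_{j-1}|$ increments $v^j-v^{j-1}$. Their entries lie in $[-1,1]$, so their squared Euclidean norms are at most $\alpha_j+\alpha_{j-1}=5\alpha_j$. By the sub-Gaussian maximal inequality and then Jensen's inequality, the expected maximum of the third term is at most
\[
\frac D\lambda\sum_{j\ge1}2^{-j}\sqrt{20(\ell+j\log4)}\ \le\ \frac D\lambda\sqrt{20(\ell+\log16)}\ \le\ \frac D\lambda\sqrt{40\ell}.
\]
It remains to note that $\ell/2+1+\sqrt{40\ell}\le5\ell$ for $\ell\ge\log30$.
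\end{proof}

Let $a(\Gamma,x)$ be the return of $\bag(\Gamma)$ on $x$, averaged over the internal randomness of \bag. It does not depend on the order of $\Gamma$. To bound its leave-one-out average we compare the two halves of a random split, as \citet[Lemma~2.1]{mathiasen} do for binary classification. As in \citet{altabaa}, the comparison is applied to functions that depend on the law of the search output but not on its realization. Here these functions are averaged envelopes.

\begin{lemma}\label{lem:loo}
Let $\Gamma=(x_1,\dots,x_N)$ be any list of $N\ge16D$ trajectories, and let $\Gamma_{-i}$ omit the $i$-th entry. Then
\[
\sum_{i=1}^Na(\Gamma_{-i},x_i)\ \ge\ \max_{\pi\in\Pi}\sum_{i=1}^NR_\pi(x_i)-200\sqrt{DN}.
\]
\end{lemma}

\begin{proof}
All the calls $\bag(\Gamma_{-i})$ use the same $\gamma$, $m$, $K$ and $w$. Write $a_i=a(\Gamma_{-i},x_i)$. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$. Let $\hat\pi$ be the output of $\mathcal S$ on the entries with $\sigma_i=+1$, and let $T_i=\tau_{\hat\pi}(x_i)$. Let $q_i$ be the law of $\hat\pi$ given $\sigma_i=-1$. The committee of $\bag(\Gamma_{-i})$ consists of $m$ independent draws from $q_i$.

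For $k\in[K]$, let $G_i^k(t)$ be the expectation over this committee of its envelope $g_{4^{-k}}(t)$ on $x_i$. Set $G_i^0\equiv1$. These are deterministic functions; in particular they do not depend on $\sigma$. By Lemma~\ref{lem:env}(a,c) and the convexity of $\TV$,
\begin{equation}\label{eq:order}
1=G_i^0(t)\ge G_i^1(t)\ge\dots\ge G_i^K(t)\ge r\bigl((x_i)_{1:t}\bigr),\qquad \TV(G_i^k)\le3\cdot4^k .
\end{equation}
Thus $f_i^k=G_i^{k-1}-G_i^k$ takes values in $[0,1]$, has $\TV(f_i^k)\le4^{k+1}$, and satisfies $G_i^K=1-\sum_{k=1}^Kf_i^k$.

\emph{The return of the rule.} Condition on $k$ and apply Lemma~\ref{lem:env}(d). In the $j$-th summand, replace $\pi_j$ by an independent copy inside the envelope, while keeping the evaluation point $\tau_{\pi_j}(x_i)$. The new envelope is independent of $\pi_j$ and has mean $G_i^k$. By Lemma~\ref{lem:env}(b) and \eqref{eq:params}, the replacement costs at most $4^K/m\le4\gamma$. Also $\E\beta\le\sum_{k<K}2^{-k}\gamma+4^{-K}\le2\gamma$. Therefore
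\[
a_i\ \ge\ \E_{\pi\sim q_i}\sum_{k=1}^Kw_kG_i^k(\tau_\pi(x_i))-5\gamma .
\]
Put $\lambda_k=2^{k-1}\gamma$, which lies in $[\gamma,1/2]$ by \eqref{eq:params}. Since $\sum_{j<k}w_j=2\lambda_k-2\gamma$ and $\sum_kf_i^k\le1$,
\[
\sum_{k=1}^Kw_kG_i^k=G_i^K+\sum_{k=1}^K\Bigl(\sum_{j<k}w_j\Bigr)f_i^k\ \ge\ G_i^K+2\sum_{k=1}^K\lambda_kf_i^k-2\gamma .
\]
Conditioning on $\sigma_i=-1$ is the same as weighting by $1-\sigma_i$. We conclude that
\begin{equation}\label{eq:out}
a_i\ \ge\ \E\Bigl[(1-\sigma_i)\Bigl(G_i^K(T_i)+2\sum_{k=1}^K\lambda_kf_i^k(T_i)\Bigr)\Bigr]-7\gamma .
\end{equation}

\emph{The return of a competitor.} For every $\pi\in\Pi$, the optimality of $\hat\pi$ on its own subsample and \eqref{eq:order} give
\begin{equation}\label{eq:in}
\sum_iR_\pi(x_i)=\E\sum_i(1+\sigma_i)R_\pi(x_i)\le\E\sum_i(1+\sigma_i)R_{\hat\pi}(x_i)\le\E\sum_i(1+\sigma_i)G_i^K(T_i).
\end{equation}

\emph{The difference.} Subtract the sum of \eqref{eq:out} over $i$ from \eqref{eq:in}. Substituting $G_i^K=1-\sum_kf_i^k$ and using $\E\sigma_i=0$, we obtain
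\begin{align*}
\sum_i\bigl(R_\pi(x_i)-a_i\bigr)
&\le7\gamma N+2\sum_{k=1}^K\E\sum_i\bigl(-(1-\lambda_k)\sigma_i-\lambda_k\bigr)f_i^k(T_i)\\
&\le7\gamma N+2\sum_{k=1}^K(1-\lambda_k)\,\E\max_{\pi'\in\Pi}\sum_i(-\sigma_i-\lambda_k)f_i^k(\tau_{\pi'}(x_i)).
\end{align*}
The second line uses $f_i^k\ge0$. Apply Lemma~\ref{lem:offset} to the signs $-\sigma_i$, with $L=4^{k+1}$ and $N\lambda_k^2/D=4^{k-1}$. Since $\gamma N=D/\gamma=\sqrt{DN}$, the right side is at most
\[
\sqrt{DN}\,\Bigl(7+20\sum_{k\ge1}2^{-k}\log(30\cdot16^k)\Bigr)=\sqrt{DN}\,(7+20\log7680)\le200\sqrt{DN}.\qedhere
\]
\end{proof}

The negative terms $-\lambda_kf_i^k$ come from randomizing $\beta$. They make the sum over scales converge, so no factor $\log(1/\epsilon)$ is lost. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\Pi$ be any class of deterministic stopping policies with stopping dimension $D$. For every horizon, every distribution $\mathrm P$ and every return bounded by $\Vm$, run \alg\ on $n=3b$ full trajectories, where $b\ge16D$. With probability at least $1-\delta$, the deterministic policy $\hat\rho$ that it outputs satisfies, for all $\pi\in\Pi$,
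\[
V_{\hat\rho}\ \ge\ \max\{V_\pi,\hat V_\pi\}-2\Vm\left(200\sqrt{\frac Db}+5\sqrt{\frac{\log(6/\delta)}b}\right).
\]
In particular, for $\epsilon\le\Vm$, error $\epsilon$ is achieved with
\[
n=O\left(\left(\frac{\Vm}{\epsilon}\right)^2\left(D+\log\frac1\delta\right)\right).
\]
\end{theorem}

The term $\hat V_\pi$ deserves a comment. At this sample size $\hat V_\pi$ may greatly overestimate the value of $\pi$, yet $\hat\rho$ earns the overestimated amount, up to $\epsilon$, on new episodes.

The proof follows the backward and forward martingale argument of \citet{adenali}, which was adapted to agnostic problems by \citet{dughmi} and \citet{mathiasen}. Its last step is a single-draw PAC-Bayes argument in the style of \citet{catoni}.

\begin{proof}
Let $\ell=\log(6/\delta)$. We establish six inequalities, each of which fails with probability at most $e^{-\ell}=\delta/6$. A bar denotes an average over $N=b+1,\dots,2b$.

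\emph{The benchmark.} Let $\Phi_N=\max_{\pi\in\Pi}\frac1N\sum_{i\le N}R_\pi(X_i)$ and $\mu=\E\Phi_n$. An average of $n$ terms is the mean of the averages over its $N$-element subsets. Convexity of the maximum therefore gives $\E\Phi_N\ge\mu\ge\sup_\pi V_\pi$ for $N\le n$. Changing one trajectory changes $\Phi_n$ by at most $1/n$. It changes $\bar\Phi$, which depends on $2b$ trajectories, by at most $1/b$. McDiarmid's inequality gives
\begin{equation}\label{eq:p1}
\max_\pi\hat V_\pi=\Phi_n\le\mu+\sqrt{\ell/(6b)},\qquad \bar\Phi\ge\mu-\sqrt{\ell/b}.
\end{equation}

\emph{The backward martingale.} Let $Y_N=a((X_1,\dots,X_{N-1}),X_N)\in[0,1]$. Generate $X_1,\dots,X_{2b}$ by drawing an i.i.d.\ pool and ordering it uniformly at random. Let $\mathcal G_N$ be generated by the pool and by the indices placed in positions $N+1,\dots,2b$. Then $\Phi_N$ is $\mathcal G_N$-measurable. Since $a$ ignores the order of its first argument, $Y_N$ is $\mathcal G_{N-1}$-measurable. Given $\mathcal G_N$, the index in position $N$ is uniform among the $N$ remaining ones. Lemma~\ref{lem:loo} thus gives $\E[Y_N\mid\mathcal G_N]\ge\Phi_N-200\sqrt{D/N}$. By the Azuma--Hoeffding inequality, applied as $N$ decreases,
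\begin{equation}\label{eq:p2}
\bar Y\ge\bar\Phi-200\sqrt{D/b}-\sqrt{\ell/(2b)}.
\end{equation}

\emph{The forward martingale.} Write $V_N=V_{\rho_N}$. Given $X_1,\dots,X_{N-1}$ and the earlier candidates, both $V_N$ and $Y_N$ have mean $\E_{x\sim\mathrm P}\,a((X_1,\dots,X_{N-1}),x)$. So the variables $V_N-Y_N\in[-1,1]$ are martingale differences as $N$ increases, and
\begin{equation}\label{eq:p3}
\bar V\ge\bar Y-\sqrt{2\ell/b}.
\end{equation}

\emph{The selection.} Condition on the candidates, which are independent of the last $b$ trajectories. Hoeffding's inequality for the function $\frac1b\sum_NR_{\rho_N}$ gives
\begin{equation}\label{eq:p4}
\frac1b\sum_N\tilde V_N\ge\bar V-\sqrt{\ell/(2b)}.
\end{equation}
Let $W=\frac1b\sum_Ne^{\eta\tilde V_N}$. Averaging first over $J$ and then using Hoeffding's lemma,
\[
\E\bigl[We^{-\eta V_J}\bigr]=\frac1b\sum_N\E\,e^{\eta(\tilde V_N-V_N)}\le e^{\eta^2/(8b)}=e^{\ell}.
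\]
By Markov's inequality, $We^{-\eta V_J}\le e^{2\ell}$ except with probability $e^{-\ell}$. On this event, Jensen's inequality gives
\begin{equation}\label{eq:p5}
V_J\ge\frac{\log W-2\ell}{\eta}\ge\frac1b\sum_N\tilde V_N-\sqrt{\ell/(2b)}.
\end{equation}

Combine \eqref{eq:p1}--\eqref{eq:p5}. The coefficients of $\sqrt{\ell/b}$ sum to $1/\sqrt6+1+\sqrt2+3/\sqrt2<5$. Undoing the rescaling completes the proof.
\end{proof}

The bound is optimal for each individual class.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every class $\Pi$ of stopping dimension $D\ge1$ there is a return function bounded by $\Vm$ such that, for $\epsilon\le c\Vm$ and $\delta\le c$, any method that attains value $\sup_{\pi\in\Pi}V_\pi-\epsilon$ with probability $1-\delta$ under every $\mathrm P$ needs
\[
n\ge c\left(\frac{\Vm}{\epsilon}\right)^2\left(D+\log\frac1\delta\right)
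\]
full trajectories. The method may be randomized and may output any policy.
\end{theorem}

\begin{proof}
Let $h_1,\dots,h_D$ be shattered by $\{\bar\pi:\pi\in\Pi\}$. None is a prefix of another, since $\bar\pi$ is nondecreasing along trajectories. Fix distinct observations $o^0,o^1$. On a history that strictly extends some $h_i$, let the return be $1$ if the observation following $h_i$ is $o^1$, and $0$ otherwise. On all other histories let it be $1/2$.

Encode a labeled example $(i,y)\in[D]\times\{0,1\}$ as the trajectory consisting of $h_i$ followed by copies of $o^y$. Any deterministic policy $\rho$ defines a classifier $\psi_\rho(i)=1-\bar\rho(h_i)$. Its return on this trajectory is $1/2$ if $\psi_\rho(i)=0$ and $y$ otherwise. In both cases the return equals
\[
\frac{1+y}2-\frac12\,\mathbf 1\{\psi_\rho(i)\ne y\}.
\]
By shattering, $\Pi$ realizes every classifier on $[D]$. A policy within $\epsilon$ of the best in $\Pi$ thus gives a classifier with excess error at most $2\epsilon$. A stochastic policy gives a randomized classifier, and rounding it to the likelier label at most doubles its excess error over the Bayes classifier.

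For $\alpha,\delta<1/64$, agnostic learning of a class of VC-dimension $D\ge1$ to excess error $\alpha$ with confidence $1-\delta$ requires $\Omega((D+\log(1/\delta))/\alpha^2)$ examples \citep[Theorem~5.2]{anthony}. That bound is proved by averaging over distributions, so it covers randomized learners. Applying it to the class of all classifiers on $[D]$ proves the claim.
\end{proof}

Next we show that GFSE cannot attain the rate of Theorem~\ref{thm:main}, and neither can any other way of choosing a member of $\Pi$.

\begin{theorem}\label{thm:proper}
For all $d\ge1$ and $H\ge16$ there are a return function and a class with $\mathrm{VC}(\Pi)=D=d$ such that, for $\epsilon\le\Vm/4$, each of the following tasks requires $\Omega((\Vm/\epsilon)^2\,d\log H)$ trajectories if it is to succeed with probability $3/4$ under every $\mathrm P$:
\begin{enumerate}
\item[(a)] outputting a member of $\Pi$ whose value is within $\epsilon$ of the best in $\Pi$;
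\item[(b)] estimating the values of all members of $\Pi$ to within $\epsilon/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
A solution to (b) solves (a), so consider (a). After rescaling, $\epsilon\le1/8$. Observations are pairs $(c,y)\in[d]\times\{0,1\}$. The \emph{type} of a history is the $c$ of its first observation, and its return is the $y$ of its last. For $\theta\in[H]^d$, the policy $\pi_\theta$ says halt at a history of type $c$ when its length is at least $\theta_c$. Lemma~\ref{lem:dim}(b,c) gives $\mathrm{VC}(\Pi)=D\le d$. Equality holds because one-step histories of distinct types are shattered.

Under $\mathrm P_0$, the type $c$ is uniform and constant along the trajectory, and $y_1,\dots,y_H$ are independent fair bits. The distribution $\mathrm P_\theta$ is the same except that, given $c$, the bit $y_{\theta_c}$ has mean $1/2+4\epsilon$. Under $\mathrm P_\theta$, the value of $\pi_{\theta'}$ is $1/2+4\epsilon\,|\{c:\theta'_c=\theta_c\}|/d$. Success is therefore the event $B$ that the output $\hat\theta$ agrees with $\theta$ in at least $3d/4$ coordinates.

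Draw $\theta$ uniformly. Let $Q$ and $Q_0$ be the laws of $(\theta,\hat\theta)$ when the data come from $\mathrm P_\theta$ and from $\mathrm P_0$. Then $Q(B)\ge3/4$. Under $Q_0$ the output is independent of $\theta$, so $Q_0(B)\le2^dH^{-3d/4}\le H^{-d/2}$. Since $\mathrm{KL}(\mathrm P_\theta\|\mathrm P_0)\le64\epsilon^2$, the data processing inequality gives
\[
64n\epsilon^2\ \ge\ \mathrm{KL}(Q\|Q_0)\ \ge\ Q(B)\log\frac1{Q_0(B)}-\log2\ \ge\ \frac38d\log H-\log2\ \ge\ \frac18d\log H.\qedhere
\]
\end{proof}

Thus \eqref{eq:old} is tight as a bound on uniform estimation in terms of $d$ and $H$. The example needs returns that oscillate throughout the trajectory. When they do not, the estimates of GFSE also admit a horizon-free bound.

\begin{theorem}\label{thm:eval}
Suppose that $\E_{\mathrm P}\sum_{t<H}|r(x_{1:t+1})-r(x_{1:t})|\le L\Vm$, and let $\epsilon\le\Vm$. Then
\[
n=O\left(\left(\frac{\Vm}{\epsilon}\right)^2\left(D\log(2+L)+\log\frac1\delta\right)\right)
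\]
full trajectories ensure $\sup_{\pi\in\Pi}|V_\pi-\hat V_\pi|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Condition on the sample. Let $f_i(t)=r((X_i)_{1:t})$, $\hat L=1+\frac1n\sum_i\TV(f_i)$ and $\ell=\log(30\hat L)$. Lemma~\ref{lem:offset} with $\lambda=\sqrt{D\ell/n}$ gives
\[
\E_\sigma\max_{\pi\in\Pi}\sum_i\sigma_iR_\pi(X_i)\le\lambda n+\frac{5D}\lambda(\ell+\log\ell)\le11\sqrt{nD\ell}.
\]
We have $\E\hat L\le1+L$. By symmetrization and Jensen's inequality, both $\sup_\pi(\hat V_\pi-V_\pi)$ and $\sup_\pi(V_\pi-\hat V_\pi)$ have expectation at most $22\sqrt{D\log(30(1+L))/n}$. By McDiarmid's inequality, each exceeds its expectation by more than $\sqrt{\log(2/\delta)/(2n)}$ with probability at most $\delta/2$.
\end{proof}

\section{Example Domains}
We illustrate Theorem~\ref{thm:main} on policy classes from earlier work. We have not run experiments.

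\paragraph{Ticket Purchase and Asset Replacement.}
The simple ticket policies of \citet{goel} buy once either the price or the number of days to departure falls to a threshold. Lemma~\ref{lem:dim}(c), applied to the negatives of these two features, gives $D\le2$. Their asset replacement policies threshold a logistic function of the depreciation. Such a policy halts when the depreciation is above some level, or when it is below some level, so again $D\le2$. In both domains \alg\ needs $O((\Vm/\epsilon)^2\log(2/\delta))$ trajectories, however often decisions are made and however prices or costs fluctuate.

\paragraph{Selling to Correlated Buyers.}
\citet{jin} consider buyers with correlated values in $[0,1]$, and prices that are constant on each of $k$ prescribed blocks of time. They learn near-optimal prices from $O((k\log(2k)+\log(1/\delta))/\epsilon^2)$ samples. Under the welfare objective this is a stopping problem: the return is the current buyer's value, and a final step of return $0$ represents no sale. Let $\phi_j$ equal the current value during block $j$ and $-1$ elsewhere. Lemma~\ref{lem:dim}(c) gives $D\le k$, so \alg\ matches the same welfare benchmark with $O((k+\log(1/\delta))/\epsilon^2)$ samples. Its output is a history-dependent acceptance rule, whereas theirs is a fixed price vector.

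\section{Discussion and Conclusion}
Exact search is not essential. If $\mathcal S$ comes within $\xi$ of the best average return on its input, then \eqref{eq:in} loses $\xi N$, and the error in Theorem~\ref{thm:main} grows by $\xi$. The rule \eqref{eq:rule} does rely on the model's assumption that the return from halting is known when the decision is made. We have not optimized the constants or the number of calls to $\mathcal S$.

Our results separate two sources of the factor $\log H$ in \eqref{eq:old}. The first is that repeated opportunities to halt can make a class more expressive. This is measured by $D$, and Lemma~\ref{lem:dim}(d) together with Theorem~\ref{thm:lower} shows that no method can avoid it. The second is overfitting to oscillations of the return. Methods that select from the class must pay for this in the worst case, and \alg\ does not. As a result, competing with any class of stopping policies has the same minimax sample complexity, up to constants, as agnostic binary classification in dimension $D$.

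\end{document}
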